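\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Disc}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Optimal training length for transformers with rotary position encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For softmax transformers with rotary position encoding and Lipschitz layers, we determine how long the training inputs must be for agreement on them to force agreement within $\eps$ at every length. For each depth at least two and each irrational frequency vector, the worst case error is given, up to a polylogarithmic factor, by the slow beats among the frequencies. With $r$ badly approximable frequencies the optimal training length is $\Theta(\eps^{-(r+1)})$. For the usual geometric frequencies it is polynomial in $1/\eps$, with an exponent larger than the algebraic degree of their common ratio.
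\end{abstract}

\section{Introduction}

Transformers are often run on inputs longer than any they were trained on, with mixed success \cite{Anil, Kazemnejad, Zhou}. The underlying theoretical question is how large $N$ must be so that two models which agree on inputs of length at most $N$ nearly agree on all inputs. Huang et al.\ \cite{Huang} proved identification in the limit for absolute position encodings and left other encodings open. Izzo, Nichani and Lee \cite{Izzo}, whose work is the closest to ours, gave bounds polynomial in the inverse accuracy for one layer with periodic encodings and for two layers with local biases. Exact agreement in finite precision and related models is studied in \cite{Chen, Henry, Yang}. To our knowledge, no such bound on the training length has been proved for real valued softmax attention with the rotary encoding (RoPE) \cite{Su}, which is standard in current language models and is neither periodic nor local. Practice relies on the rule that a rotary coordinate is safe once its wavelength fits into the training length \cite{Liu, Peng}, although \cite{Wang} observes that new phases keep appearing beyond that point.

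We answer the question for rotary transformers with bounded Lipschitz layers of arbitrary width. Let $\theta\in\R^r$ list the frequencies in cycles per token, and put
\begin{equation}
\frac{1}{\psi(N)} := \min_{\substack{k\in\Z^r,\ l\in\Z\\ k\cdot\theta\neq l}}\Big(|k|_1+N|k\cdot\theta-l|\Big). \label{psi}
\end{equation}
For every $\theta\notin\Q^r$ and every depth $L\geq2$, the worst case extrapolation error $\Err(N)$ satisfies
\begin{equation}
c\,\psi(N)\leq\Err(N)\leq C\,\psi(N)\Big(1+\log\frac1{\psi(N)}\Big)^L. \label{headline}
\end{equation}
The constants do not depend on $\theta$, the vocabulary or the width. The lower bound requires the number of heads and the Lipschitz bound to exceed thresholds that depend only on $r$. The wavelength rule accounts for the terms with $|k|_1=1$ in \eqref{psi}, whereas accuracy $\eps$ involves all the beats $k\cdot\theta$ of order up to about $1/\eps$. The optimal training length is $\eps^{-(r+1)-o(1)}$ for almost every $\theta$, and $\Theta(\eps^{-(r+1)})$ for badly approximable $\theta$. For the same class without position encoding, $O(\eps^{-2})$ suffices.

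For the upper bound we follow \cite{Izzo} in simulating a long input by a random short one. The difficulty is that deleting a token rotates all later tokens against all earlier ones. Attention coresets \cite{Liberty} do not meet this difficulty, since they select among keys that are already computed. We match the positions of the two inputs in time and phase simultaneously. For the lower bound the difficulty is that RoPE reveals only relative phases. We let the input supply a clock, and make the attention heads verify it.

Section II fixes the model. Section III constructs a fractional matching of positions and rounds it. Section IV proves both bounds. Section V evaluates them for particular frequencies, including the geometric schedule used in practice.

\section{Notation}

The following conventions hold throughout.

\begin{enumerate}
\item $[n]:=\{1,\dots,n\}$, $\iota:=\sqrt{-1}$ and $e(t):=\exp(2\pi\iota t)$. The closed unit disc in $\C$ is $\Disc$, and $\mathbf{e}_1,\dots,\mathbf{e}_r$ are the coordinate vectors. The Euclidean norm is $|\cdot|$. On $\C^r\cong\R^{2r}$ we use $\langle z,w\rangle:=\mathrm{Re}\sum_m\bar z_mw_m$.

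\item For $\omega$ in $\R^r$ or $\R^r/\Z^r$, let $\|\omega\|:=\max_m\mathrm{dist}(\omega_m,\Z)$ and $R_\omega z:=(e(\omega_m)z_m)_{m\leq r}$. Then $R_\omega-R_{\omega'}$ has operator norm at most $2\pi\|\omega-\omega'\|$.

\item A \emph{rotary transformer} with frequencies $\theta\in\R^r$ acts on a nonempty string $x\in\Sigma^T$ over a finite alphabet as follows. The state $h^0_i$ is an embedding of the letter $x_i$. Each layer $\ell\in[L]$ has $H$ heads. A head has query and key maps $Q,K$ into $\C^r$ and a value map $V$, and returns
\begin{align*}
o_i&:=\frac{\sum_{t\leq i}w(i,t)V(h^{\ell-1}_t)}{\sum_{t\leq i}w(i,t)},\\
w(i,t)&:=\exp\langle R_{i\theta}Q(h^{\ell-1}_i),R_{t\theta}K(h^{\ell-1}_t)\rangle.
\end{align*}
The new state is $h^\ell_i:=\Psi_\ell(h^{\ell-1}_i,o^1_i,\dots,o^H_i)$, and the output is $f(x):=h^L_T$. Unrotated coordinates correspond to $\theta_m=0$.

\item $\F=\F(\theta,L,H,A)$ is the class of such models in which the embeddings have norm at most $A$, and all the maps $Q,K,V,\Psi_\ell$ are $A$-Lipschitz and bounded in norm by $A$. The alphabet and the dimensions of the states and values are unrestricted. The usual architectures with bounded weights, residual connections and stabilized layer normalization belong to $\F$ for a suitable $A$: their states stay in a fixed ball, and each map may be preceded by the projection onto a ball.

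\item The \emph{extrapolation error} is
$$\Err(N):=\sup_{f,f'}\Big(\sup_{x}|(f-f')(x)|-\max_{x\in\Sigma^{\leq N}}|(f-f')(x)|\Big),$$
where $f,f'\in\F$ share their alphabet and output space. It is nonincreasing in $N$. For $0<\eps<1$, the \emph{optimal training length} is
$$N^*(\eps):=\min\{N\geq1:\Err(N)\leq\eps\}.$$

\item A \emph{beat} is a pair $(k,l)\in\Z^r\times\Z$ with $k\cdot\theta\neq l$. Its order is $|k|_1$ and its period is $1/|k\cdot\theta-l|$. Let $P(M)$ be the longest period of a beat of order at most $M$. The function $\psi$ is given by \eqref{psi}. The \emph{rank} of $\theta$ is
$$D:=\dim_\Q\mathrm{span}_\Q\{1,\theta_1,\dots,\theta_r\}-1.$$

\item $\M$ is the Ces\`aro operator, $\M\varphi(i):=\frac1i\sum_{j\leq i}\varphi(j)$. For $0\leq\alpha\leq\frac12$, it maps the sequence $i^{-\alpha}$ to a sequence bounded by $2i^{-\alpha}$.

\item Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $r,L,H,A$ and may change from line to line. Numbered constants depend only on $r$.
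\end{enumerate}

Three simple properties of $\psi$ will be used repeatedly.

\medskip

\begin{theorem}\label{basic}
(i) $1/n\leq\psi(n)\leq1$, $\psi(n)$ is nonincreasing, and $n\psi(n)$ is nondecreasing.

(ii) $\psi\leq\M\psi\leq\M^2\psi\leq\cdots$, and
$$\M^\ell\psi(N)\leq\psi(N)\big(1+\log(1/\psi(N))\big)^\ell.$$

(iii) If $D\geq1$, then $\psi(n)\geq n^{-1/(D+1)}/(2D+1)$.
\end{theorem}

\medskip

\noindent\textit{Proof} Part (i) is read off from \eqref{psi}, using the beat $(0,1)$ for the lower bound.

Since $\psi$ is nonincreasing, $\psi\leq\M\psi$, and $\M$ preserves inequalities. Put $B:=N\psi(N)$. By (i), $\psi(i)\leq\min(1,B/i)$ for $i\leq N$. Comparison with an integral gives
$$\frac1i\sum_{j\leq i}\min\Big(1,\frac Bj\Big)\leq\min\Big(1,\frac Bi\Big)\Big(1+\log^+\frac iB\Big).$$
By induction, $\M^\ell\psi(i)\leq\min(1,B/i)(1+\log^+(i/B))^\ell$ for $i\leq N$. This proves (ii).

For (iii), choose $D$ coordinates of $\theta$ that together with $1$ are linearly independent over $\Q$, and let $M:=\lceil n^{1/(D+1)}\rceil$. Dirichlet's pigeonhole argument gives a nonzero $k$ supported on these coordinates, and an integer $l$, with $|k|_\infty\leq M$ and $|k\cdot\theta-l|\leq M^{-D}$. By independence, $(k,l)$ is a beat. Hence $1/\psi(n)\leq DM+nM^{-D}\leq(2D+1)n^{1/(D+1)}$. \hfill$\Box$

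\section{Minkowski averages along a Kronecker sequence}

Fix integers $T\geq N\geq1$. We shall assign to each position of a string of length $N$ a position in a string of length $T$, so that relative phases and prefix averages are nearly preserved. The first step is a quantitative form of Kronecker's theorem. This is a classical transference argument, which we carry out by Babai's rounding \cite{Babai}. It rests on the following inequality, which goes back to Hermite.

\medskip

\begin{theorem}[{\cite[Proposition 1.6]{LLL}}]\label{hermite}
Every full rank lattice $\Lambda\subset\R^p$ has a basis $b_1,\dots,b_p$ with $\prod_j|b_j|\leq2^{p(p-1)/4}\det\Lambda$.
\end{theorem}

\medskip

Let $G$ be the closure of $\Z\theta$ in $\R^r/\Z^r$. It is a compact group, which need not be connected.

\medskip

\begin{lemma}\label{kron}
There is $C_0\geq1$ such that for all $n\geq1$, $\tau\in\R$ and $\omega\in G$, some $i\in\Z$ satisfies
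\begin{equation}
|i-\tau|\leq C_0n\psi(n),\qquad\|i\theta-\omega\|\leq C_0\psi(n). \label{near}
\end{equation}
\end{lemma}

\medskip

\noindent\textit{Proof} The lattice $\Lambda:=\{(i/n,i\theta+p):i\in\Z,\ p\in\Z^r\}$ has dual
$$\Lambda^*=\{(n(l-k\cdot\theta),k):k\in\Z^r,\ l\in\Z\}.$$
Lift $\omega$ to $\R^r$ and put $\xi:=(\tau/n,\omega)$. Consider $v\in\Lambda^*$ given by $(k,l)$. If $k\cdot\theta=l$, then $k\cdot\omega\in\Z$ because $\omega\in G$, and so $v\cdot\xi\in\Z$. Otherwise $(k,l)$ is a beat and $|v|_1\geq1/\psi(n)$.

Take a basis $(b_j)$ of $\Lambda$ as in Theorem \ref{hermite}, with dual basis $(b_j^*)$. Hadamard's inequality gives
$$|b_j^*|\leq\frac{\prod_{j'\neq j}|b_{j'}|}{\det\Lambda}\leq\frac{2^{r(r+1)/4}}{|b_j|}.$$
Round each coefficient in $\xi=\sum_j(b_j^*\cdot\xi)b_j$ to a nearest integer. A coefficient changes only if $|b_j^*|_1\geq1/\psi(n)$, and then $|b_j|\leq2^{r(r+1)/4}\sqrt{r+1}\,\psi(n)$. The resulting point of $\Lambda$ is therefore within $C_0\psi(n)$ of $\xi$. \hfill$\Box$

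\medskip

Overlaying two tilings of $\R\times G$ now gives a fractional matching. Fundamental domains are a familiar tool for matching lattices with bounded displacement, see \cite{Duneau}.

\medskip

\begin{lemma}\label{plan}
For each $n\geq1$ there are numbers $\gamma_n(i,t)\geq0$, $i,t\in\Z$, with
$$\sum_t\gamma_n(i,t)=1,\qquad\sum_i\gamma_n(i,t)=N/T,$$
such that $\gamma_n(i,t)>0$ implies
\begin{align*}
|i-tN/T|&\leq2C_0n\psi(n),\\
\|(i-N)\theta-(t-T)\theta\|&\leq2C_0\psi(n).
\end{align*}
\end{lemma}

\medskip

\noindent\textit{Proof} Let $\mathrm{vol}$ be the product of Lebesgue measure on $\R$ and Haar probability measure on $G$. Let $I(\tau,\omega)$ be the least integer satisfying \eqref{near}. This is a Borel function, and $I(\tau+1,\omega+\theta)=I(\tau,\omega)+1$. By translation invariance, for every $i$,
\begin{align*}
\mathrm{vol}\{I=i\}&=\sum_{j\in\Z}\mathrm{vol}\{I=i,\ j\leq\tau<j+1\}\\
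&=\sum_{j\in\Z}\mathrm{vol}\{I=i-j,\ 0\leq\tau<1\}=1.
\end{align*}
The level sets of $I'(\tau,\omega):=I(\tau T/N,\omega)$ thus have volume $N/T$. Put
$$\gamma_n(i,t):=\mathrm{vol}\{I=i-N,\ I'=t-T\}.$$
The marginals are as stated. If $(\tau,\omega)$ lies in this set, then both $i$ and $tN/T$ are within $C_0n\psi(n)$ of $N+\tau$, and both $(i-N)\theta$ and $(t-T)\theta$ are within $C_0\psi(n)$ of $\omega$. \hfill$\Box$

\medskip

Early positions tolerate less displacement in time than late ones, so we use a different $n$ on each dyadic scale.

\medskip

\begin{lemma}\label{sample}
There are independent random variables $J_1,\dots,J_N\in[T]$, with $J_N=T$, such that for every $i\in[N]$ and every possible value $u$ of $J_i$,
\begin{align}
|i-uN/T|&\leq2C_0i\psi(i),\label{time}\\
\|(i-N)\theta-(u-T)\theta\|&\leq4C_0\psi(i),\label{phase}
\end{align}
and
\begin{equation}
\sum_{t\in[T]}\Big|\frac1i\sum_{j\leq i}\Prob(J_j=t)-\frac{\one\{t\leq u\}}u\Big|\leq C\M\psi(i).\label{marg}
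\end{equation}
\end{lemma}

\medskip

\noindent\textit{Proof} First, each $i$ has some $u_i\in[T]$ that satisfies \eqref{time} and \eqref{phase}. If $2C_0\psi(i)\geq1$, take $u_i:=\lceil iT/N\rceil$. Otherwise apply Lemma \ref{kron} with $n=i$, $\tau=iT/N-C_0i\psi(i)$ and $\omega=(i-N+T)\theta$. The integer it provides lies in $[iT/N-2C_0i\psi(i),\,iT/N]\subset(0,T]$ and will do.

Let $n(i)$ be the power of two in $(i/2,i]$. Draw $J_i$ from $\gamma_{n(i)}(i,\cdot)$, independently over $i$. Then replace any $J_i\notin[T]$ by $u_i$, and reset $J_N:=T$. Lemma \ref{plan} and Theorem \ref{basic}(i) give \eqref{time} and \eqref{phase}.

To prove \eqref{marg}, split $[i]$ into the intervals on which $n(\cdot)$ is constant. Let $\{j_0,\dots,j_1\}$ be one of them, with value $n$, and let $w:=2C_0n\psi(n)\geq1$. The two functions of $t\in\Z$,
$$\sum_{j=j_0}^{j_1}\gamma_n(j,t)\quad\mbox{and}\quad\frac NT\one\Big\{j_0-1<\frac{tN}T\leq j_1\Big\},$$
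take values in $[0,N/T]$. By Lemma \ref{plan}, they coincide unless $tN/T$ is within $w$ of $j_0$ or $j_1$. There are at most $2(2wT/N+1)$ such $t$, so their $\ell_1$ distance is at most $6w$.

Put $v:=iT/N$ and $U(t):=v^{-1}\one\{0<t\leq v\}$. Sum over the intervals and use $n\psi(n)\leq2\sum_{n/2<j\leq n}\psi(j)$. This yields
$$\sum_{t\in\Z}\Big|\frac1i\sum_{j\leq i}\gamma_{n(j)}(j,t)-U(t)\Big|\leq24C_0\M\psi(i).$$
Since $U$ is supported in $[T]$, this also bounds the mass moved by the replacements. Resetting $J_N$ changes the $\ell_1$ distance by at most $2/i\leq2\psi(i)$. Finally, the $\ell_1$ distance from $U$ to the uniform law on $[u]$ is at most $(2|u-v|+1)/v$, which is at most $(4C_0+1)\psi(i)$ by \eqref{time}. Adding these bounds proves \eqref{marg}. \hfill$\Box$

\medskip

For a bounded vector function $F$ on $[T]$, let $S_j$ be the set of possible values of $F(J_j)$. Inequality \eqref{marg} places the average of $F$ over $[u]$ near the convex hull of the Minkowski average $(S_1+\dots+S_i)/i$. An actual string can only produce points of the Minkowski average itself. The Shapley--Folkman--Starr theorem \cite{Starr} says that the two sets are close. We use Cassels' argument for it by independent rounding \cite{Cassels}, because it is dimension free and one random choice serves every $F$ and every prefix.

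\medskip

\begin{corollary}\label{round}
If $F$ maps $[T]^2$ into the unit ball of a Euclidean space, then for all $i\in[N]$,
\begin{multline*}
\E\Big|\frac1i\sum_{j\leq i}F(J_i,J_j)-\frac1{J_i}\sum_{t\leq J_i}F(J_i,t)\Big|\\
\leq C\big(\M\psi(i)+i^{-1/2}\big).
\end{multline*}
\end{corollary}

\medskip

\noindent\textit{Proof} Condition on $J_i=u$ and put $\bar F_j:=\sum_t\Prob(J_j=t)F(u,t)$, with unconditional probabilities. The vectors $F(u,J_j)-\bar F_j$, $j<i$, are independent and centered, with second moments at most $1$. The vector with $j=i$ has norm at most $2$. So the first average is within $i^{-1/2}+2/i$ of $\frac1i\sum_{j\leq i}\bar F_j$ in conditional expectation. By \eqref{marg}, the latter is within $C\M\psi(i)$ of the second average. \hfill$\Box$

\section{Main result}

The upper bound comes from carrying Corollary \ref{round} through the layers. The stability of causal attention with bounded inputs that we use here is standard, see \cite{Castin}.

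\medskip

\begin{lemma}\label{simulate}
Let $f\in\F$, $x\in\Sigma^T$ with $T\geq N$, and $y:=(x_{J_1},\dots,x_{J_N})$. Then
$$\E|f(y)-f(x)|\leq C\big(\M^L\psi(N)+N^{-1/2}\big).$$
\end{lemma}

\medskip

\noindent\textit{Proof} Let $h^\ell_t$ be the states on $x$, which are not random, and $\hat h^\ell_i$ the states on $y$. Put $\eta_\ell(i):=\E|\hat h^\ell_i-h^\ell_{J_i}|$, so that $\eta_0=0$.

Fix a head of layer $\ell$ and drop the superscript $\ell-1$. For all $u,t\in[T]$, including $t>u$, define
$$F(u,t):=e^{\langle R_{(u-t)\theta}Q(h_u),K(h_t)\rangle}\big(1,V(h_t)\big).$$
Define $\hat F(i,j)$ in the same way on $y$. Both are bounded by $C$. Subtracting \eqref{phase} at $j$ from \eqref{phase} at $i$ gives
$$\|(i-j)\theta-(J_i-J_j)\theta\|\leq4C_0(\psi(i)+\psi(j)).$$
Consequently,
\begin{multline*}
|\hat F(i,j)-F(J_i,J_j)|\\
\leq C\big(|\hat h_i-h_{J_i}|+|\hat h_j-h_{J_j}|+\psi(i)+\psi(j)\big).
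\end{multline*}
Average over $j\leq i$ and apply Corollary \ref{round}. We obtain
\begin{multline}
\E\Big|\frac1i\sum_{j\leq i}\hat F(i,j)-\frac1{J_i}\sum_{t\leq J_i}F(J_i,t)\Big|\\
\leq C\big(\eta_{\ell-1}(i)+\M\eta_{\ell-1}(i)+\M\psi(i)+i^{-1/2}\big).\label{rec}
\end{multline}
The head outputs, at $i$ on $y$ and at $J_i$ on $x$, are the images of these two averages under $(s,v)\mapsto v/s$. Both averages lie in $\{s\geq e^{-A^2},\ |v|\leq As\}$, where this map is $C$-Lipschitz. As $\Psi_\ell$ is Lipschitz, $\eta_\ell(i)$ also obeys the bound \eqref{rec}. Induction and Theorem \ref{basic}(ii) give $\eta_\ell(i)\leq C(\M^\ell\psi(i)+i^{-1/2})$. Take $\ell=L$ and $i=N$, where $J_N=T$. \hfill$\Box$

\medskip

For the lower bound we build a penalty whose average is at least of order $\psi(N)$ on every short string, and is much smaller on one long string.

Let $\theta\notin\Z^r$ and $N\geq2$. In \eqref{psi}, a beat with $k\cdot\theta\in\Z$ has value at least $N$, while a coordinate $\theta_m\notin\Z$ gives a beat of value at most $1+N/2\leq N$. So we can fix a minimizer $(k,l)$ with $k\cdot\theta\notin\Z$. With $\beta:=|k\cdot\theta-l|$ and $\delta:=\psi(N)$,
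\begin{equation}
\delta\leq1,\qquad\delta|k|_1\leq1,\qquad\delta N\beta\leq1.\label{delta}
\end{equation}
For $q\in\Disc^r$, let
$$\chi(q):=\prod_{k_m>0}q_m^{k_m}\prod_{k_m<0}\bar q_m^{\,|k_m|}.$$
Then $|\chi|\leq1$ and
\begin{equation}
\begin{split}
\chi(R_\omega q)&=e(k\cdot\omega)\chi(q),\\
|\chi(q)-\chi(q')|&\leq|k|_1|q-q'|_\infty.
\end{split}\label{chi}
\end{equation}

Let $\Sigma_0$ consist of the $16(4r+1)$ pairs $(\kappa,s)$ with
$$\kappa\in\{0\}\cup\{\zeta\mathbf{e}_m:\zeta^4=1,\ m\in[r]\},\qquad s^{16}=1.$$
The component $\kappa$ will carry the clock, and $s$ will follow the beat. Put $\lambda:=1/(4r)$ and $a:=\lambda/16$. For a string $(\kappa_t,s_t)_t$, for $m\in[r]$ and for $z\in\Disc$, define
\begin{align*}
\rho_i&:=\frac1i\sum_{t\leq i}\one\{\kappa_t=0\},\qquad p_i:=\frac1i\sum_{t\leq i}s_t,\\
W_{i,m}&:=\frac1i\sum_{t\leq i}e(t\theta_m)\kappa_{t,m},\\
Z_{i,m}(z)&:=\frac1i\sum_{t\leq i}\exp\big(a\langle z,e(t\theta_m)\kappa_{t,m}\rangle\big),\\
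\Phi_{i,m}(z)&:=\frac{Z_{i,m}(z)-1}a+\iota\,\frac{Z_{i,m}(\iota z)-1}a.
\end{align*}

\begin{lemma}\label{linear}
For every string, $z\mapsto\Phi_{i,m}(z)-\bar zW_{i,m}$ vanishes at $0$ and is $(\lambda/8)$-Lipschitz on $\Disc$. Moreover, $|\Phi_{i,m}(z)-\Phi_{j,m}(z)|\leq4(j-i)/j$ for $i\leq j$.
\end{lemma}

\medskip

\noindent\textit{Proof} We have $\langle z,w\rangle+\iota\langle\iota z,w\rangle=\bar zw$. The function $y\mapsto(e^{ay}-1)/a-y$ vanishes at $0$ and is $(e^a-1)$-Lipschitz on $[-1,1]$. Since $\sqrt2(e^a-1)\leq2a=\lambda/8$, the first claim holds for each summand, and hence for the average. In particular, $\Phi_{i,m}(z)$ is the average of the first $i$ terms of a sequence bounded by $2$. This gives the second claim. \hfill$\Box$

\medskip

\begin{lemma}\label{long}
There is an infinite string $x^*$ over $\Sigma_0$ on which:

(i) $|s_t-e(-tk\cdot\theta)|\leq1/5$ for all $t$, and $p_i\to p^*$ with $|p^*|\leq1/5$;

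(ii) $\rho_i\to1/2$, and $\Phi_{i,m}\to\Phi^*_m$ uniformly on $\Disc$, where $\Phi_m^*(z)-\lambda\bar z$ vanishes at $0$ and is $(\lambda/8)$-Lipschitz.
\end{lemma}

\medskip

\noindent\textit{Proof} Let $s_t$ be the sixteenth root of unity nearest to $e(-tk\cdot\theta)$, with a fixed rule for ties. The distance is at most $\pi/16<1/5$. The averages $p_i$ converge, by periodicity if $k\cdot\theta$ is rational and by equidistribution otherwise. The averages of $e(-tk\cdot\theta)$ tend to $0$ because $k\cdot\theta\notin\Z$. Hence $|p^*|\leq1/5$.

Draw the $\kappa_t$ independently, with $\Prob(\kappa_t=0)=1/2$ and
$$\Prob(\kappa_t=\zeta\mathbf{e}_m)=\frac{1+\langle\zeta,e(-t\theta_m)\rangle}{8r}.$$
Then $\E\kappa_{t,m}=\lambda e(-t\theta_m)$. By the strong law for bounded independent variables, $\rho_i\to1/2$ and $W_{i,m}\to\lambda$ almost surely. For fixed $z$, the mean of the $t$-th summand of $Z_{i,m}(z)$ is a continuous function of $t\theta_m$ modulo $1$. The averages of such a sequence converge, by uniform approximation with trigonometric polynomials. So, almost surely, each $\Phi_{i,m}$ converges on a countable dense subset of $\Disc$. By Lemma \ref{linear} these functions are uniformly Lipschitz, so the convergence is uniform and the limit has the stated form. Fix one such realization. \hfill$\Box$

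\medskip

One attention layer can evaluate $\Phi_{i,m}$. Suppose the state at position $i$ contains $\kappa_i$, $\one\{\kappa_i=0\}$, $s_i$ and a vector $q_i\in\Disc^r$, which is a proposed reading of the clock. Put
$$z_i:=R_{i\theta}q_i.$$
A head with zero query returns $(\rho_i,p_i)$. A head with query $aq_{i,m}\mathbf{e}_m$, key $\kappa_t$ and value $\one\{\kappa_t=0\}$ returns
$$o=\rho_i/Z_{i,m}(z_{i,m}).$$
If $\rho_i\geq1/4$, then $o\geq e^{-a}/4\geq1/8$, and so
\begin{equation}
Z_{i,m}(z_{i,m})=\rho_i/\max(o,1/8).\label{recover}
\end{equation}
Multiplying the query by $\iota$ gives $Z_{i,m}(\iota z_{i,m})$ in the same way. Let $\widetilde\Phi_{i,m}$ be the result of using the right side of \eqref{recover} for both values of $Z_{i,m}$ in the definition of $\Phi_{i,m}(z_{i,m})$. On every string, the $\widetilde\Phi_{i,m}$ are bounded Lipschitz functions of the outputs of these $2r+1$ heads, with constants depending only on $r$, and
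$$\widetilde\Phi_{i,m}=\Phi_{i,m}(z_{i,m})\quad\mbox{whenever }\rho_i\geq1/4.$$
Using the fixed numbers $p^*$ and $\Phi_m^*(1)$ of Lemma \ref{long}, define
\begin{align*}
\Delta_i&:=|\rho_i-1/2|+\max_m|\widetilde\Phi_{i,m}-\Phi^*_m(1)|,\\
d_i&:=\big(|s_i-\chi(q_i)|-1/5\big)_+,\\
\Pi_i&:=\Delta_i+\delta d_i+|p_i-p^*|.
\end{align*}
By \eqref{delta} and \eqref{chi}, $\delta\chi$ is $1$-Lipschitz. Thus the penalty $\Pi_i$ is a bounded Lipschitz function of the state and the head outputs, again with constants depending only on $r$.

The first term of $\Pi_i$ forces the clock to advance at the correct speed. The second then keeps $s_i$ nearly constant over stretches of about $\delta i$ positions. Such a stretch moves $p_i$ by about $\delta$, which the third term detects.

\medskip

\begin{lemma}\label{short}
There is $c_2>0$ such that, for every $n\leq N$, every string in $\Sigma_0^n$ and all $q_1,\dots,q_n\in\Disc^r$,
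$$\frac1n\sum_{i\leq n}\Pi_i\geq c_2\delta.$$
\end{lemma}

\medskip

\noindent\textit{Proof} Put $C_1:=16/\lambda$. We first show that for $i\leq j\leq n$,
\begin{equation}
|z_i-z_j|_\infty\leq C_1\Big(\Delta_i+\Delta_j+\frac{j-i}j\Big).\label{rigid}
\end{equation}
If $\Delta_i$ or $\Delta_j$ is at least $\lambda/8$, the right side is at least $2$ and there is nothing to prove. Otherwise $\rho_i,\rho_j\geq1/4$. Since $|\Phi^*_m(1)|\geq7\lambda/8$, we get $|\Phi_{i,m}(z_{i,m})|\geq3\lambda/4$, and Lemma \ref{linear} gives $|W_{i,m}|\geq5\lambda/8$. Both parts of that lemma now yield
\begin{align*}
\frac\lambda2|z_{i,m}-z_{j,m}|&\leq|\Phi_{i,m}(z_{i,m})-\Phi_{i,m}(z_{j,m})|\\
&\leq\Delta_i+\Delta_j+4(j-i)/j.
\end{align*}
This proves \eqref{rigid}.

Put $c_1:=1/(10\pi+10C_1)$ and $b:=\lfloor c_1\delta n\rfloor$. Suppose $b=0$. Since $\Pi_1\geq|s_1-p^*|\geq4/5$, the average penalty is at least $4/(5n)\geq4c_1\delta/5$.

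Suppose now that $b\geq1$. Then $n\geq8$ and $c_1\delta n/2\leq b\leq n/4$. Let $n/2\leq i\leq3n/4$ and $i<j\leq i+b$. We have $\chi(q_i)=e(-ik\cdot\theta)\chi(z_i)$, and likewise at $j$. By \eqref{chi}, \eqref{rigid} and \eqref{delta},
\begin{align*}
|\chi(q_i)-\chi(q_j)|&\leq2\pi\beta b+|k|_1|z_i-z_j|_\infty\\
&\leq\frac{(2\pi+2C_1)b}{\delta n}+\frac{C_1}\delta(\Delta_i+\Delta_j)\\
&\leq\frac15+\frac{C_1}\delta(\Delta_i+\Delta_j).
\end{align*}
Since $|s_i-\chi(q_i)|\leq1/5+d_i$, and likewise at $j$, it follows that
$$|s_i-s_j|\leq\frac35+\frac{C_1}\delta(\Pi_i+\Pi_j).$$
On the other hand,
$$\sum_{j=i+1}^{i+b}(s_j-p^*)=(i+b)(p_{i+b}-p^*)-i(p_i-p^*),$$
which has modulus at most $n(\Pi_i+\Pi_{i+b})$. As $|s_i-p^*|\geq4/5$, the triangle inequality gives
$$\frac45\leq\frac35+\frac{C_1}\delta\Big(\Pi_i+\frac1b\sum_{j=i+1}^{i+b}\Pi_j\Big)+\frac{2}{c_1\delta}(\Pi_i+\Pi_{i+b}).$$
Sum this over the integers $i\in[n/2,3n/4]$, of which there are at least $n/8$. Each $j$ occurs in at most $b$ of the inner sums, so
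$$\frac n{40}\leq\frac{2C_1+4/c_1}\delta\sum_{i\leq n}\Pi_i.$$
Both cases are covered by $c_2:=1/(80C_1+160/c_1)$. \hfill$\Box$

\medskip

\begin{theorem}\label{main}
(i) For all $\theta,L,H,A$ and $N\geq1$,
$$\Err(N)\leq C\big(\M^L\psi(N)+N^{-1/2}\big).$$

(ii) There are $A_0,c_0>0$ such that, if $\theta\notin\Z^r$, $L\geq2$, $H\geq2r+1$ and $A\geq A_0$, then for all $N\geq1$,
$$\Err(N)\geq c_0\psi(N).$$
This holds already with states of dimension $O(r)$ and with query, key and value maps that are linear on the reachable states. For $L\geq3$ it holds over the fixed alphabet $\Sigma_0$.

(iii) If in addition $\theta\notin\Q^r$, then \eqref{headline} holds.
\end{theorem}

\medskip

\noindent\textit{Proof} (i) For $x$ of length $T>N$, apply Lemma \ref{simulate} to $f$ and $f'$ with the same random string $y$ of length $N$. This gives
\begin{multline}
|f(x)-f'(x)|\leq\E|f(y)-f'(y)|\\+C\big(\M^L\psi(N)+N^{-1/2}\big).\label{transfer}
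\end{multline}

(ii) Since $\Err(1)\geq\Err(2)$ and $\psi(2)\geq\psi(1)/2$, we may assume $N\geq2$. Let $f'=0$. The model $f$ uses one layer to compute $\Pi_i$. Its next layer averages the penalties with a head of zero query, and returns at position $n$ the value
$$\Big(c_2\delta-\frac1n\sum_{i\leq n}\Pi_i\Big)_+.$$
Any further layers copy this value. By Lemma \ref{short}, $f$ vanishes on all strings of length at most $N$, however the vectors $q_i\in\Disc^r$ are produced.

Put $\nu:=c_2\delta/4$. We produce the $q_i$ so that, on the string $x^*$ of Lemma \ref{long},
\begin{equation}
\limsup_{i\to\infty}\ \max_m|q_{i,m}-e(-i\theta_m)|\leq\nu.\label{clock}
\end{equation}
For $L=2$, add to each letter a component $q$ from a finite $\nu$-net of $\Disc^r$, and fill in this component of $x^*$ accordingly.

For $L\geq3$, keep the alphabet $\Sigma_0$ and put one more layer in front. It runs the same heads with the constant reading $(1,\dots,1)$, which is stored in the embedding. On $x^*$ it obtains
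$$\widetilde\Phi_{i,m}=\Phi_m^*(e(i\theta_m))+o(1).$$
By Lemma \ref{long}(ii), $|\Phi^*_m(z)-\Phi_m^*(z')|\geq(7\lambda/8)|z-z'|$. The inverse of $\Phi_m^*$ therefore extends to a $(2/\lambda)$-Lipschitz map $\Upsilon_m:\C\to\Disc$: extend its real and imaginary parts, and project onto $\Disc$. The layer keeps the letter and sets $q_{i,m}:=\overline{\Upsilon_m(\widetilde\Phi_{i,m})}$. Then the left side of \eqref{clock} is $0$.

In either case, \eqref{clock} says that $|z_{i,m}-1|\leq\nu+o(1)$ in the layer that computes $\Pi_i$. Since $\Phi_m^*$ is $1$-Lipschitz, Lemma \ref{long} and \eqref{chi} give
$$\Delta_i\leq\nu+o(1),\quad\delta d_i\leq\nu+o(1),\quad p_i\to p^*.$$
Hence $\limsup_i\Pi_i\leq c_2\delta/2$. On long prefixes of $x^*$, the output of $f$ is thus at least $c_2\delta/2-o(1)$.

All the maps used are bounded and Lipschitz on a product of discs and intervals containing their possible arguments, with constants depending only on $r$. Preceding each by the projection onto that product shows that $f\in\F$ for $A\geq A_0$.

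(iii) Here $D\geq1$, so $N^{-1/2}\leq(2r+1)\psi(N)$ by Theorem \ref{basic}(iii). Combine (i) and (ii) with Theorem \ref{basic}(ii). \hfill$\Box$

\medskip

From now on, assume the hypotheses of Theorem \ref{main}(iii).

\medskip

\begin{corollary}\label{beats}
With $M_-:=c_0/(2\eps)$ and $M_+:=C\eps^{-1}\log^L(2/\eps)$,
$$M_-P(M_-)\leq N^*(\eps)\leq\lceil M_+P(M_+)\rceil.$$
\end{corollary}

\medskip

\noindent\textit{Proof} If $N<MP(M)$, the beat attaining $P(M)$ shows that $\psi(N)>1/(2M)$. For $M=M_-$ this gives $\Err(N)>\eps$. If $N\geq MP(M)$, every beat has $|k|_1>M$ or $N|k\cdot\theta-l|\geq M$, so $\psi(N)\leq1/M$. The function $y(L+\log(1/y))^L$ increases on $(0,1]$. For $M\geq1$, \eqref{headline} therefore bounds $\Err(N)$ by a constant times $(L+\log M)^L/M$. This is at most $\eps$ for $M=M_+$, if the constant in $M_+$ is large enough. \hfill$\Box$

\medskip

\begin{remark}
The law of $(J_i)$ depends only on $\theta$, $N$ and $T$. So \eqref{transfer} can be averaged over any distribution of long inputs. It then bounds the mean test error by the mean error under a resampled distribution on the single length $N$, which is the same for all models.
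\end{remark}

\section{The geometric frequency schedule}

We first express the exponent of $N^*$ through the Diophantine type of $\theta$, and then specialize to the frequencies of \cite{Su}. In this section, constants may also depend on $\theta$.

\medskip

\begin{corollary}\label{type}
We have $N^*(\eps)=\Omega(\eps^{-(D+1)})$. If for some $\mu\geq1$ every beat with $k\neq0$ satisfies
\begin{equation}
|k\cdot\theta-l|\geq c|k|_1^{-\mu},\label{dioph}
\end{equation}
then $N^*(\eps)=O(\eps^{-(\mu+1)})$.
\end{corollary}

\medskip

\noindent\textit{Proof} The first claim follows from Theorems \ref{basic}(iii) and \ref{main}(ii). Under \eqref{dioph}, split the beats according to whether $|k|_1\geq n^{1/(\mu+1)}$. This gives $\psi(n)=O(n^{-1/(\mu+1)})$. The same bound then holds for $\M^L\psi$, and Theorem \ref{main}(i) applies. \hfill$\Box$

\medskip

A badly approximable $\theta$ is one with $D=r$ for which \eqref{dioph} holds with $\mu=r$. An example is $\theta_m=2^{m/(r+1)}$, because a nonzero algebraic integer has norm at least $1$ in absolute value. For such $\theta$,
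$$N^*(\eps)=\Theta(\eps^{-(r+1)}).$$
By the Borel--Cantelli lemma, almost every $\theta$ has $D=r$ and satisfies \eqref{dioph} for each $\mu>r$, so its exponent is also $r+1$. In contrast, if all the frequencies are rational multiples of $\sqrt2$, then $D=\mu=1$ and $N^*(\eps)=\Theta(\eps^{-2})$, whatever their number.

The usual schedule, for head dimension $2r$ and an integer base $B\geq2$, is
\begin{equation}
\theta_m=\frac{\alpha^{m-1}}{2\pi},\qquad\alpha:=B^{-1/r},\qquad m\in[r].\label{geo}
\end{equation}
To treat it we use a theorem of Mahler \cite{Mahler}: for each $n$ there are $c,w>0$ such that $|S(\pi)|\geq cY^{-w}$ for every nonzero integer polynomial $S$ of degree at most $n$ with coefficients bounded by $Y$ in absolute value.

\medskip

\begin{theorem}\label{geothm}
For the frequencies \eqref{geo}, the rank $D$ equals the degree of $\alpha$ over $\Q$, and there is a finite $\mu$ such that
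$$c\,\eps^{-(D+1)}\leq N^*(\eps)\leq C\eps^{-(\mu+1)}.$$
\end{theorem}

\medskip

\noindent\textit{Proof} The degree of $\alpha$ is at most $r$, so the $\theta_m$ span $(2\pi)^{-1}\Q(\alpha)$ over $\Q$. This space does not contain $1$, since $\pi$ is transcendental. That identifies $D$ and gives the lower bound.

It remains to verify \eqref{dioph}. Take a beat with $k\neq0$ and $|k\cdot\theta-l|\leq1$, so that $|l|\leq C|k|_1$. The number $\xi:=B\sum_mk_m\alpha^{m-1}$ is an algebraic integer, and its conjugates have modulus at most $B|k|_1$. Let
$$S(X):=\prod_\sigma\big(2lBX-\sigma(\xi)\big),$$
where $\sigma$ runs over the $D$ embeddings of $\Q(\alpha)$ into $\C$. This polynomial has integer coefficients bounded by $C|k|_1^D$. It is nonzero, because $l$ and $\xi$ are not both zero. One factor of $S(\pi)$ has modulus $2\pi B|k\cdot\theta-l|$, and each of the others has modulus at most $C|k|_1$. Mahler's theorem gives \eqref{dioph} with $\mu=D(w+1)$, and Corollary \ref{type} applies. \hfill$\Box$

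\medskip

As an illustration, take head dimension $128$, so that $r=64$. For $B=10^4$ we have $\alpha=10^{-1/16}$ and $D=16$, and hence $N^*(\eps)=\Omega(\eps^{-17})$. For $B=500000=2^5\cdot5^6$, the polynomial $X^{64}-B$ is irreducible, because the exponent $5$ of the prime $2$ is coprime to $64$. Then $D=64$ and $N^*(\eps)=\Omega(\eps^{-65})$. These are worst case statements as $\eps\to0$, and not predictions about a particular trained model.

\medskip

\begin{remark}
Skipping position indices a few times during training, as in \cite{Zhu}, does not change these exponents. Suppose that a training input has at most $N$ tokens, whose indices form at most $M$ runs of consecutive integers. Carry out the construction with $\delta:=\min(\psi(N),1/M)$, which still satisfies \eqref{delta}, and use the assigned indices in all the rotations. Lemma \ref{linear} and \eqref{rigid} are unaffected. In the last summation of Lemma \ref{short}, omit those $i$ for which a skip occurs between $i$ and $i+b$. There are at most $Mb\leq c_1n\leq n/16$ of them, so the lemma holds with $c_2/2$. The extrapolation error thus remains at least a constant times $\min(\psi(N),1/M)$.
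\end{remark}

\medskip

\begin{remark}
The maps $\Psi_\ell$ in the lower bound can be taken to be ReLU networks. Interpolating them linearly on a fine regular triangulation multiplies their Lipschitz constants by a factor that depends only on $r$. It changes $f$ arbitrarily little on all strings, since each layer is Lipschitz for the maximum norm over positions. The interpolants are ReLU networks by \cite{Arora}, with a size that grows with $1/\eps$. For feedforward blocks of fixed size, for depth one, and for $\theta\in\Q^r$, Theorem \ref{main}(i) still applies, but we do not claim that it is sharp.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Anil} C.~Anil et al., ``Exploring length generalization in large language models,'' \emph{NeurIPS}, 2022.

\bibitem{Arora} R.~Arora, A.~Basu, P.~Mianjy and A.~Mukherjee, ``Understanding deep neural networks with rectified linear units,'' \emph{ICLR}, 2018.

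\bibitem{Babai} L.~Babai, ``On Lov\'asz' lattice reduction and the nearest lattice point problem,'' \emph{Combinatorica}, vol.~6, pp.~1--13, 1986.

\bibitem{Cassels} J.~W.~S.~Cassels, ``Measures of the non-convexity of sets and the Shapley--Folkman--Starr theorem,'' \emph{Math. Proc. Cambridge Philos. Soc.}, vol.~78, pp.~433--436, 1975.

\bibitem{Castin} V.~Castin, P.~Ablin and G.~Peyr\'e, ``How smooth is attention?'' \emph{ICML}, 2024.

\bibitem{Chen} T.~Chen, T.~Ma and Z.~Li, ``Non-asymptotic length generalization,'' \emph{ICML}, 2025.

\bibitem{Duneau} M.~Duneau and C.~Oguey, ``Bounded interpolations between lattices,'' \emph{J. Phys. A}, vol.~24, pp.~461--475, 1991.

\bibitem{Henry} M.~Henry, M.~Rizvi-Martel and M.~Hahn, ``Quantitative generalization bounds for multi-layer transformers: a few long strings can beat many short ones,'' arXiv:2610.35715, 2026.

\bibitem{Huang} X.~Huang et al., ``A formal framework for understanding length generalization in transformers,'' \emph{ICLR}, 2025.

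\bibitem{Izzo} Z.~Izzo, E.~Nichani and J.~D.~Lee, ``Quantitative bounds for length generalization in transformers,'' arXiv:2510.27015, 2025.

\bibitem{Kazemnejad} A.~Kazemnejad et al., ``The impact of positional encoding on length generalization in transformers,'' \emph{NeurIPS}, 2023.

\bibitem{LLL} A.~K.~Lenstra, H.~W.~Lenstra, Jr.\ and L.~Lov\'asz, ``Factoring polynomials with rational coefficients,'' \emph{Math. Ann.}, vol.~261, pp.~515--534, 1982.

\bibitem{Liberty} E.~Liberty, A.~Andoni and E.~Kleiner, ``Nearly optimal attention coresets,'' arXiv:2605.05602, 2026.

\bibitem{Liu} X.~Liu et al., ``Scaling laws of RoPE-based extrapolation,'' \emph{ICLR}, 2024.

\bibitem{Mahler} K.~Mahler, ``Zur Approximation der Exponentialfunktion und des Logarithmus, I, II,'' \emph{J. Reine Angew. Math.}, vol.~166, pp.~118--150, 1932.

\bibitem{Peng} B.~Peng, J.~Quesnelle, H.~Fan and E.~Shippole, ``YaRN: efficient context window extension of large language models,'' \emph{ICLR}, 2024.

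\bibitem{Starr} R.~M.~Starr, ``Quasi-equilibria in markets with non-convex preferences,'' \emph{Econometrica}, vol.~37, pp.~25--38, 1969.

\bibitem{Su} J.~Su et al., ``RoFormer: enhanced transformer with rotary position embedding,'' \emph{Neurocomputing}, vol.~568, 127063, 2024.

\bibitem{Wang} S.~Wang, I.~Kobyzev, P.~Lu, M.~Rezagholizadeh and B.~Liu, ``Resonance RoPE: improving context length generalization of large language models,'' \emph{Findings of ACL}, 2024.

\bibitem{Yang} A.~Yang, P.~Bergstr\"a{\ss}er, G.~Zetzsche, D.~Chiang and A.~W.~Lin, ``Length generalization bounds for transformers,'' arXiv:2603.02238, 2026.

\bibitem{Zhou} H.~Zhou et al., ``What algorithms can transformers learn? A study in length generalization,'' \emph{ICLR}, 2024.

\bibitem{Zhu} D.~Zhu et al., ``PoSE: efficient context window extension of LLMs via positional skip-wise training,'' \emph{ICLR}, 2024.

\end{thebibliography}

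\end{document}
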